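# THE MINIMAX TRAINING LOSS PER EPOCH ON SMOOTH CONVEX FINITE SUMS: A STAIRCASE FROM SGD TO SVRG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models are often trained for only a few passes over the data. The known lower bounds for finite-sum optimization say little about such budgets, because their hidden constants are worth whole epochs. We study averages of $n$ convex $1$-smooth losses in unrestricted dimension, with a minimizer in the unit ball and gradient noise at most $\sigma$ at that minimizer. We allow every randomized algorithm that queries values, gradients and proximal points of individual losses. For each fixed non-integer number of epochs $\tau$ and all large $n$, the minimax excess training loss is $n^{-1}(1+\min\{\sigma\sqrt n,n\})^{2^{-\lfloor\tau\rfloor}}$, up to factors depending only on $\tau$. Thus SGD has the optimal order within the first epoch, and for any fixed number of epochs under interpolation. With noise, SGD followed by one SVRG snapshot per epoch has the optimal order. For $\sigma\ge1$, reaching accuracy $1/n$ takes $(1+o(1))\log_2\log_2 n$ epochs, so the $n\log\log n$ term in the best known upper bounds cannot be removed. We also determine the oracle complexity up to universal constants, for every noise level, whenever the accuracy and the strong convexity parameter are below an absolute constant.

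## 1 INTRODUCTION

Training a model usually means minimizing an average of $n$ losses with a limited number of gradient evaluations. Stochastic gradient descent (SGD) spends each evaluation on an immediate update and pays for this with sampling noise. SVRG (Johnson & Zhang, 2013) spends an entire pass on a snapshot gradient, which makes the later updates less noisy. The better choice depends on the budget.

The paper *A Non-Asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed* examined this choice at equal cost, using a Gaussian regression model and experiments on neural networks. It reported two behaviours. With label noise, SGD leads at first and SVRG overtakes it after a few epochs. When the model interpolates the data, SGD stays ahead. That comparison concerns two algorithms, and it raises a broader question: given a number of epochs and a noise level, how small can any algorithm make the training loss?

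Existing theory does not answer this. For smooth convex losses, the best upper bound on the cost of accuracy $\epsilon$ is $O(n\log\log n+\sqrt{n/\epsilon})$ (Song et al., 2020). The lower bound is $\Omega(n+\sqrt{n/\epsilon})$ (Woodworth & Srebro, 2016). The gap looks small in cost, but it is polynomial in accuracy. The lower bound allows loss of order $1/n$ after a constant number of epochs, while known algorithms guarantee only $n^{-1+c}$ for some $c>0$.

We close this gap for smooth convex losses, in the worst case over instances and dimensions. Table 1 shows the first steps of the answer.

| Epochs | Interpolation, $\sigma=0$ | Unit noise, $\sigma=1$ | No noise bound |
|---|---|---|---|
| $0<\tau<1$ | $n^{-1}$ | $n^{-1/2}$ | $1$ |
| $1<\tau<2$ | $n^{-1}$ | $n^{-3/4}$ | $n^{-1/2}$ |
| $2<\tau<3$ | $n^{-1}$ | $n^{-7/8}$ | $n^{-3/4}$ |

Table 1: The order in $n$ of the minimax excess training loss after $\tau n$ oracle calls, for fixed $\tau$, unit smoothness and unit initial distance.

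Our contributions are the following.

- We find the minimax loss for every fixed non-integer number of epochs and every noise level, up to factors depending on the number of epochs. A strongly convex version holds up to an additive exponential term (Theorem 3).
- For $\sigma\ge1$, we show that accuracy $1/n$ costs $(1+o(1))\,n\log_2\log_2 n$ calls. The lower bound holds for least squares losses in dimension $n^{3+o(1)}$ (Theorem 4).
- We determine the oracle complexity up to universal constants as a function of $n$, the noise, the accuracy and the strong convexity parameter, when the last two are at most $10^{-4}$ (Theorem 5).

### 1.1 RELATED WORKS

**Variance reduction.** SAG (Roux et al., 2012), SVRG and SAGA (Defazio et al., 2014) converge linearly on strongly convex sums, and Katyusha (Allen-Zhu, 2018) adds acceleration. Song et al. (2020) obtained the $n\log\log n$ term through an initial phase of superlinear convergence. Carmon et al. (2022) obtained it with an SVRG warm start. Our upper bounds use this idea together with standard SGD estimates, such as those of Stich (2019). The new part of this paper is the lower bound.

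**Lower bounds.** Agarwal & Bottou (2015), Arjevani & Shamir (2016) and Lan & Zhou (2018) treat restricted classes of finite-sum algorithms. Woodworth & Srebro (2016) treat all randomized algorithms with gradient and proximal access. For condition number $\kappa\ll n$, Hannah et al. (2018) identified the cost $n\log(1/\epsilon)/\log(n/\kappa)$ and proved it optimal for a class of oblivious methods. We obtain this term for all algorithms. To our knowledge, no lower bound superlinear in $n$ was known at accuracy $1/n$. Our construction replaces the chain of Nesterov (2004) by a forest of edge-coloured trees. Its analysis resembles pointer chasing (Nisan & Wigderson, 1993), and uses the conditioning technique of matrix-vector lower bounds (Simchowitz, 2018; Braverman et al., 2020).

**Noise and interpolation.** SGD is faster when all losses share a minimizer (Ma et al., 2018; Vaswani et al., 2019). Woodworth & Srebro (2021) give minimax rates for mini-batch methods with fresh samples in terms of the noise at the optimum. Novoselov et al. (2026) study interpolation with sample reuse in a federated model, and Liu (2026) compares guarantees for random reshuffling and SGD at any number of epochs. The first row and first column of Table 1 are familiar rates. The other entries require the new lower bound.

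## 2 PRELIMINARY

### 2.1 NOTATIONS

Let $L=\frac1n\sum_{i=1}^nL_i$ with $n\ge2$. We write $\theta^*$ for a minimizer and $h(\theta)=L(\theta)-L(\theta^*)$ for the excess training loss. Both SGD and SVRG draw $i$ uniformly and set $\theta^{(t+1)}=\theta^{(t)}-\alpha^{(t)}g^{(t)}$, where

$$g^{(t)}=\nabla L_i(\theta^{(t)})\quad\text{(SGD)},\qquad g^{(t)}=\nabla L_i(\theta^{(t)})-\nabla L_i(\tilde\theta)+\nabla L(\tilde\theta)\quad\text{(SVRG)}.$$

An SVRG *round* consists of the full gradient at the snapshot $\tilde\theta$ and $m$ inner steps. It costs $n+2m$ gradient evaluations.

Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 THE NOISY FINITE-SUM MODEL

**Definition 1** (Minimax loss). *For $\mu\in[0,1]$ and $\sigma\in[0,\infty]$, an instance consists of convex $1$-smooth functions $L_1,\dots,L_n$ on $\mathbb R^d$. Their average is $\mu$-strongly convex and has a minimizer satisfying*

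$$\|\theta^*\|\le1,\qquad \frac1n\sum_i\|\nabla L_i(\theta^*)\|^2\le\sigma^2 .$$

*In one call, an algorithm chooses $i$, $\theta\in\mathbb R^d$ and $s>0$. It receives $L_i(\theta)$, $\nabla L_i(\theta)$ and $\arg\min_z\{L_i(z)+\|z-\theta\|^2/(2s)\}$. Define*

$$\mathcal E(T)=\mathcal E_{n,\mu,\sigma}(T)=\sup_d\ \inf_{\rm algorithms}\ \sup_{\rm instances}\ \mathbb E\,h(\hat\theta),$$

*where the infimum is over randomized algorithms that make at most $T$ calls and output $\hat\theta$. Let $T(\epsilon)$ be the least integer $T\ge1$ with $\mathcal E(T)\le\epsilon$.*

Algorithms know $n,\mu,\sigma$. They may choose indices and points adaptively, with unlimited memory and computation. An epoch is $n$ calls. The case $\sigma=0$ is interpolation, and $\sigma=\infty$ is the classical finite-sum problem.

For smoothness $\beta$ and initial distance $D$, replace $(\epsilon,\mu,\sigma)$ by $(\epsilon/(\beta D^2),\,\mu/\beta,\,\sigma/(\beta D))$. We measure the noise by

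$$\rho=\min\{\sigma\sqrt n,\;n\}.$$

### 2.3 THE DYNAMICS OF SGD AND SVRG

The following estimates are standard. Appendix A proves them and specifies the learning rates and averaging.

**Lemma 2** (One inner loop). *Suppose the snapshot satisfies $\mathbb Eh(\tilde\theta)\le e$.*

*(a) With $m$ inner steps, SGD and one SVRG round attain, respectively,*

$$\mathbb Eh\le\frac4m+\frac{3\sigma}{\sqrt m},\qquad \mathbb Eh\le\frac4m+4\sqrt{\frac em}.$$

*Both outputs satisfy $\mathbb E\|\theta-\theta^*\|^2\le2$.*

*(b) If $\mu m\ge1$, then $2m$ steps of SGD and one SVRG round with $m$ inner steps attain, respectively,*

$$\mathbb Eh\le64\mu\exp(-\mu m/4)+\frac{40\sigma^2}{\mu m},\qquad \mathbb Eh\le\frac{144e}{\mu m}.$$

In part (a), a round maps $y=me$ to at most $8\sqrt{\max\{y,1\}}$. So if $me\le Y$ with $Y\ge1$, then after $j$ rounds

$$m\,\mathbb Eh\le64\,Y^{2^{-j}}.\tag{1}$$

We also use one published guarantee (Allen-Zhu, 2018, Theorem 4.1). For convex $1$-smooth losses and any integer $s\ge1$, Katyusha$^{\rm ns}$ started at $\theta_0$ uses $O(ns)$ gradients and attains

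$$\mathbb Eh\lesssim\frac{h(\theta_0)+\|\theta_0-\theta^*\|^2/n}{s^2}.\tag{2}$$

## 3 A STAIRCASE FOR ALL ALGORITHMS

By Eq. 1, each SVRG snapshot takes a square root of the normalized loss. One might hope to do better by refreshing gradients continuously, selecting informative examples, or taking proximal steps. The next theorem shows that none of these improves the order.

**Theorem 3** (Minimax loss per epoch). *Fix a non-integer $\tau>0$ and let $k=\lceil\tau\rceil$. There are $c,C,n_0>0$, depending only on $\tau$, such that the following hold for all $n\ge n_0$ and $\sigma\in[0,\infty]$.*

*(a) If $\mu=0$, then*

$$\frac cn(1+\rho)^{2^{1-k}}\le\mathcal E(\tau n)\le\frac Cn(1+\rho)^{2^{1-k}}.$$

*(b) If $1/n\le\mu\le1/16$, set $e_0=\sigma^2$ and $e_{j+1}=\min\{1,\sqrt{e_j/n},\,e_j/(\mu n)\}$. Then*

$$c\,e_k\le\mathcal E(\tau n)\le C\big(e_k+\mu\exp(-c\mu n)\big).$$

*The upper bounds are attained by SGD followed by $k-1$ SVRG rounds.*

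At $\sigma=1$ and $\mu=0$, the $n^{-1/2}$ guarantee of SGD has the optimal order for every $\tau<1$. For every $\tau>1$ it is beaten by a power of $n$. Between consecutive integers, more compute improves only the constant.

Following the staircase for a growing number of epochs gives the cost of removing the effect of noise, including its leading constant.

**Theorem 4** (The $\log\log n$ term is necessary). *Let $\mu=0$ and $\sigma\in[1,\infty]$. As $n\to\infty$,*

$$\big|\,T(1/n)-n\log_2\log_2n\,\big|=O(n\log\log\log n).$$

*The lower bound holds for losses of the form $\frac12\|A_i\theta-y_i\|^2$ in dimension $n^{3+o(1)}$.*

The next theorem covers all budgets.

**Theorem 5** (Oracle complexity). *Let $n\ge2$, $\sigma\in[0,\infty]$, $\epsilon>0$ and $\lambda=\max\{\epsilon,\mu\}\le10^{-4}$. Define*

$$I=\min\Big\{\frac1\lambda,\sqrt{\frac n\lambda}\Big\}\Big(1+\log\frac\lambda\epsilon\Big),\qquad S=\frac{\sigma^2}{\lambda\epsilon},$$

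$$J_1=\log_+\frac{\log(2+\rho)}{\log(2+n\lambda)},\qquad J_2=\frac{\log_+(\min\{\lambda,\sigma^2\}/\epsilon)}{\log(2+n\lambda)}.$$

*Then*

$$T(\epsilon)\asymp\begin{cases}I+S,&S\le n,\\ I+n(1+J_1+J_2),&S>n.\end{cases}$$

The term $I$ is the cost without noise, and $S$ is what SGD pays to average the noise out. Once $S$ exceeds one epoch, snapshots take over. Up to constants, $J_1$ counts the snapshots that take a square root of the normalized loss, and $J_2$ counts those that contract it geometrically.

For the classical convex problem, where $\sigma=\infty$ and $\mu=0$, the theorem reads

$$T(\epsilon)\asymp n+n\log_+\frac{\log n}{\log(2+n\epsilon)}+\sqrt{\frac n\epsilon}\qquad(\epsilon\le10^{-4}).$$

In particular, the bound of Song et al. (2020) is optimal for $\epsilon\le\min\{1/n,10^{-4}\}$.

### 3.1 THE STAIRCASE WITHOUT NOISE

When the noise is small, all steps have the same order in $n$.

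**Corollary 6.** *If $\mu=0$ and $\sigma\le n^{-1/2}$, then for every fixed $\tau>0$ and all large $n$, SGD attains $\mathcal E(\tau n)$ up to a factor depending only on $\tau$. If $\sigma=0$ and $1/n\le\max\{\epsilon,\mu\}\le10^{-4}$, then SGD attains $T(\epsilon)$ up to a universal constant.*

This is a worst-case counterpart of the observation that SVRG does not help interpolating models. The dependence on $\tau$ matters in long runs. For $\sigma=\mu=0$ and large $\tau$, Theorem 5 gives loss of order $1/(n\tau^2)$, while the guarantee of SGD is of order $1/(n\tau)$.

## 4 THE HARD INSTANCES

We spread the minimizer over the nodes of a forest whose edges are coloured by training examples. To learn the part stored at a node, an algorithm must call the examples along the path to that node in order. A random example takes about half an epoch to come up, and it can take a whole one. Hence a constant fraction of level $k$ stays hidden for almost $k$ epochs. The branching controls how much loss each level carries.

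**Construction.** Fix a depth $K\ge1$, a scale $a_0>0$ and weights $t_0,\dots,t_K\in[0,\sqrt n]$, where only $t_K$ may vanish. Take $M$ trees with their roots at level $0$. Each node at level $k<K$ has $b_k=\lceil t_k^2/2\rceil\le n-1$ children. Colour the edges with $\{1,\dots,n\}$ so that edges sharing a node have different colours.

Each non-root node $v$ carries a parameter block $\theta_v\in\mathbb R^N$ and an independent Haar orthogonal matrix $G_v$. Each root carries the constant $a_0u_0/\sqrt M$, where $u_0$ is a fixed unit vector. Let $\Theta_k$ collect the blocks at level $k$. For an edge from $p$ to its child $v$, let $k(p)$ be the level of $p$. Define

$$L_i(\theta)=\frac12\sum_{(p,v)\text{ of colour }i}\Big\|\theta_v-\frac{t_{k(p)}}{\sqrt{b_{k(p)}}}\,G_v\theta_p\Big\|^2+\frac{t_K^2}{2n}\|\Theta_K\|^2.\tag{3}$$

Edges of one colour are disjoint, each edge term is $3$-smooth, and the last term is $1$-smooth. So $L_i$ is a nonnegative $4$-smooth least squares loss.

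Let $\mathcal G_k$ be the isometry from level $k$ into level $k+1$ given by $(\mathcal G_k\Theta_k)_v=G_v\theta_p/\sqrt{b_k}$. Then

$$L(\theta)=\frac1{2n}\Big(\sum_{k=0}^{K-1}\|\Theta_{k+1}-t_k\mathcal G_k\Theta_k\|^2+t_K^2\|\Theta_K\|^2\Big).\tag{4}$$

Define unit vectors $U_0=\Theta_0/a_0$ and $U_{k+1}=\mathcal G_kU_k$. Level $k$ of the minimizer will be a multiple of $U_k$.

For independent uniform variables $\xi_j$ on $[0,1]$, let

$$q_k(T)=\mathbb P\Big(\xi_1+\dots+\xi_k>\frac T{n-1}\Big).$$

Symmetry and the volume of a simplex give, for $0<\gamma\le1$,

$$q_k(T)\ge\frac12\ \text{ if }T\le\frac{k(n-1)}2,\qquad q_k(T)\ge\frac{\gamma^k}{k!}\ \text{ if }T\le(k-\gamma)(n-1).\tag{5}$$

**Lemma 7** (Hidden levels). *Let $T\ge1$ be an integer and $\delta>0$. Set $M=\lceil(T\log n+\log K)/\delta^2\rceil$ and $N=\lceil2T+2TK/\delta\rceil$. There is a colouring such that the output of every algorithm making at most $T$ calls satisfies*

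$$\mathbb E\|\hat\Theta_k-aU_k\|^2\ge a^2\big(q_k(T)-2\delta\big)\qquad\text{for all }1\le k\le K,\ a\in\mathbb R.$$

Two choices of weights give all the lower bounds we need.

**Lemma 8** (Lower bounds). *Let $T\ge1$ be an integer.*

*(a) Suppose $R_0,\dots,R_K>0$ satisfy $R_0\le n\sigma^2$ and, for $1\le k\le K$,*

$$\max\{4,16n\mu\}\le\frac{R_{k-1}}{R_k}\le n,\qquad R_k^2\le R_{k-1}.$$

*Then*

$$\mathcal E(T)\ge\frac{R_K\,q_K(T)}{32Kn}.$$

*(b) If $0<\zeta\le1/2$ and $\mu\le\zeta^2/(4n)$, then for every $\sigma\ge0$,*

$$\mathcal E(T)\ge\frac{\zeta^2}{128n}\exp(-16\zeta T/n).$$

*(c) If $2\le n'\le n$ and $\mu\le1/2$, then $\mathcal E_{n,\mu,\sigma}(T)\ge\frac12\mathcal E_{n',2\mu,\sigma}(T)$.*

The condition $R_k^2\le R_{k-1}$ keeps the minimizer bounded. Taken with equality, it is the square-root recursion of Eq. 1. This is why the upper and lower bounds meet.

## 5 DISCUSSION

On smooth convex sums, the crossover between SGD and SVRG reflects a limit on all algorithms. With noise, each completed pass permits one square root of the normalized loss, and SVRG attains it. Without noise, SGD already has the optimal order for any fixed number of epochs.

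The results concern worst-case training loss, so they do not predict test loss or the crossing time on a particular data set. The hard losses have Hessians of high rank, as the loss of a group of examples does. Some such feature is necessary, because a few calls reveal a single scalar regression example completely.

At an integer number of epochs, Theorem 3 only places the minimax loss between the two adjacent steps. Its order at those budgets remains open, as does the effect of low dimension.

## REFERENCES

- *A Non-Asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed.* Manuscript.
- A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. ICML, 2015.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.
- Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.
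- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. ICML, 2022.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
- R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. Mathematical Programming, 2018.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
- S. Ma, R. Bassily and M. Belkin. The power of interpolation. ICML, 2018.
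- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- N. Le Roux, M. Schmidt and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. NeurIPS, 2012.
- M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.
- C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.
- S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
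- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. NeurIPS, 2021.

## A THE PROOF OF LEMMA 2

*Proof.* Convexity and smoothness give $\mathbb E_i\|\nabla L_i(\theta)-\nabla L_i(\theta^*)\|^2\le2h(\theta)$. Write $h_t=\mathbb Eh(\theta^{(t)})$ and $d_t=\mathbb E\|\theta^{(t)}-\theta^*\|^2$. Adding and subtracting $\nabla L_i(\theta^*)$ gives

$$\mathbb E\|g^{(t)}\|^2\le4h_t+2v,$$

with $v=\sigma^2$ for SGD and $v=2e$ for SVRG. Both estimators are unbiased. Strong convexity therefore gives, for a learning rate $\alpha\le1/4$,

$$d_{t+1}\le(1-\alpha\mu)d_t-\alpha h_t+2\alpha^2v.\tag{6}$$

(a) Start the inner loop at $0$, whatever the snapshot is, and use $\alpha=\min\{1/4,(2vm)^{-1/2}\}$. Output the average of $\theta^{(0)},\dots,\theta^{(m-1)}$. Summing Eq. 6 bounds its expected excess loss by

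$$\frac1{\alpha m}+2\alpha v\le\frac4m+\sqrt{\frac{8v}m}.$$

Also $d_t\le1+2\alpha^2vm\le2$, and convexity transfers this bound to the average. If $v=\infty$, output $0$.

(b) Use $\alpha^{(t)}=2/(\mu j)$ with $j=t+8/\mu$. Then Eq. 6 implies

$$(j-1)h_t\le\frac\mu2\big[(j-1)(j-2)d_t-j(j-1)d_{t+1}\big]+\frac{4v}\mu .$$

The weights $j-1$ sum to at least $m^2/2$ over $0\le t<m$. The weighted average of the iterates thus satisfies

$$\mathbb Eh\le\frac{64d_0}{\mu m^2}+\frac{8v}{\mu m}.$$

For SVRG, start at the snapshot, so that $d_0\le2e/\mu$. For SGD, first take $m$ steps from $0$ with $\alpha=1/4$. By Eq. 6, this gives a starting point with $d_0\le\exp(-\mu m/4)+\sigma^2/(2\mu)$. Substituting and using $\mu m\ge1$ proves both bounds. $\square$

## B THE PROOF OF LEMMA 7

*Proof.* **Step 1: the colouring.** Fix an index sequence $i_1,\dots,i_T$. For a node at level $k$ whose path from the root has colours $c_1,\dots,c_k$, set

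$$\nu_0=0,\qquad \nu_j=\min\{t:\ \nu_{j-1}<t\le T,\ i_t=c_j\},$$

with $\min\emptyset=\infty$. Call the node *missed* if $\nu_k=\infty$.

Colour the $M$ trees independently, from the roots down. At each node, give the child edges uniformly random distinct colours, avoiding the colour of the parent edge if there is one. Along a fixed path, each new colour is then uniform on at least $n-1$ values, given the earlier colours.

Different colours cannot have the same finite waiting time. Hence, on $\{\nu_{j-1}<\infty\}$,

$$\mathbb P(\nu_j-\nu_{j-1}\le s\mid c_1,\dots,c_{j-1})\le\frac s{n-1}\qquad(s\ge0).$$

So $\nu_k$ stochastically dominates $(n-1)(\xi_1+\dots+\xi_k)$. Each level-$k$ node is therefore missed with probability at least $q_k(T)$.

The missed fraction of level $k$ is an average of $M$ independent variables in $[0,1]$. By Hoeffding's inequality, it is below $q_k(T)-\delta$ with probability at most $\exp(-2M\delta^2)<1/(Kn^T)$. A union bound gives a colouring for which every index sequence misses at least a fraction $q_k(T)-\delta$ of every level $k$. Fix this colouring and reveal it to the algorithm.

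**Step 2: a stronger oracle.** Condition on the algorithm's random seed, and assume without loss of generality that it makes exactly $T$ calls. On a call to $L_i$ at $\theta$, reveal $G_v\theta_p$ and $G_v^\top\theta_v$ for every edge $(p,v)$ of colour $i$.

These vectors determine the value and the gradient of Eq. 3. They also determine the proximal point. Indeed, the proximal problem separates over the disjoint edges of colour $i$ and the remaining nodes. On an edge, its solution is a known linear combination of $\theta_p$ and $G_v^\top\theta_v$ at $p$, and of $G_v\theta_p$ and $\theta_v$ at $v$.

Let $\mathcal H_t$ be the history after $t$ calls. Let $A_v(t)$ be the span of the vectors $\theta_p$ and $G_v^\top\theta_v$ from the calls so far to the colour of $(p,v)$. Then $\dim A_v(t)\le2T$, and the restriction of $G_v$ to $A_v(t)$ is known.

Given $\mathcal H_t$, the matrices are independent, and $G_v$ maps $A_v(t)^\perp$ onto $(G_vA_v(t))^\perp$ by a Haar isometry. This follows by induction on the revealed vectors: each fixes at most one more direction of one matrix and leaves the rest Haar. By splitting over its values, the same statement holds at any stopping time bounded by $T$.

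**Step 3: missed nodes stay hidden.** Fix a path $v_1,\dots,v_k$ below a root, with colours $c_1,\dots,c_k$. Put $u_j=G_{v_j}u_{j-1}$ and $s_j=\min\{T,\nu_j-1\}$. Since $i_{t+1}$ is $\mathcal H_t$-measurable, $s_j$ is a stopping time.

Write $P_V$ for the orthogonal projection onto $V$. We claim that every $\mathcal H_{s_j}$-measurable subspace $V$ of dimension at most $2T$ satisfies

$$\mathbb E\|P_Vu_j\|^2\le\frac{2Tj}{N-2T}.\tag{7}$$

Let $A=A_{v_j}(s_j)$ and decompose

$$u_j=G_{v_j}P_Au_{j-1}+G_{v_j}P_{A^\perp}u_{j-1}.$$

Condition on $\mathcal H_{s_j}$ and $u_{j-1}$. The first term is then fixed. The second is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $N-2T$. The cross term has mean zero, so

$$\mathbb E\|P_Vu_j\|^2\le\mathbb E\|P_Au_{j-1}\|^2+\frac{2T}{N-2T}.$$

If $j=1$, colour $c_1$ has not been called by time $s_1$, so $A=\{0\}$.

If $j>1$, colour $c_j$ is not called during $(s_{j-1},s_j]$. To see this, note that a nonempty such interval starts at $\nu_{j-1}$, where the colour is $c_{j-1}\ne c_j$. Its remaining times are excluded by the definition of $\nu_j$. Thus $A=A_{v_j}(s_{j-1})$ is $\mathcal H_{s_{j-1}}$-measurable, and the induction hypothesis applies to it. This proves Eq. 7.

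The node $v=v_k$ is missed exactly when $s_k=T$. Take $V=\operatorname{span}(\hat\theta_v)$ on this event and $V=\{0\}$ otherwise. By Eq. 7 and the choice of $N$, every real $z$ satisfies

$$\mathbb E\|\hat\theta_v-zu_k\|^2\ge z^2\,\mathbb E\big[\mathbf 1_{\{v\text{ missed}\}}(1-\|P_Vu_k\|^2)\big]\ge z^2\big(\mathbb P(v\text{ missed})-\delta\big).$$

If level $k$ has $M_k$ nodes, the block of $aU_k$ at $v$ is $au_k/\sqrt{M_k}$. Summing over the level and applying Step 1 proves the lemma. $\square$

## C THE PROOF OF LEMMA 8

*Proof.* Consider a point with $\Theta_k=a_kU_k$. Put $a_{K+1}=0$ and $r_k=t_ka_k-a_{k+1}$ for $0\le k\le K$. By Eq. 4, the level-$k$ gradient at this point is $(t_kr_k-r_{k-1})U_k/n$. So the point is a minimizer if

$$t_kr_k=r_{k-1}\qquad(1\le k\le K).\tag{8}$$

In that case $L(\theta^*)=\frac1{2n}\sum_kr_k^2$. Writing $\Delta=\theta-\theta^*$ and $\Delta_0=0$, we also have

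$$h(\theta)=\frac1{2n}\Big(\sum_{k=0}^{K-1}\|\Delta_{k+1}-t_k\mathcal G_k\Delta_k\|^2+t_K^2\|\Delta_K\|^2\Big).\tag{9}$$

Rescaling the losses and parameters by known constants does not affect Lemma 7. A lower bound on the average over the matrices is also a lower bound on the worst case.

(a) Set $r_k=\sqrt{R_k}$, $t_0=1$, and $t_k=r_{k-1}/r_k\in[2,\sqrt n]$ for $k\ge1$. Define $a_k=(r_k+a_{k+1})/t_k$ for $k=K,\dots,0$. Then Eq. 8 holds. We check that the losses $\bar L_i(\theta)=L_i(2\sqrt K\,\theta)/(16K)$ form an admissible instance.

*Smoothness.* The rescaling divides all Hessians by $4$, so each $\bar L_i$ is $1$-smooth.

*Distance.* For $k\ge1$ we have $r_k/t_k=R_k/\sqrt{R_{k-1}}\le1$. Hence $a_k\le1+a_{k+1}/2$, which gives $a_k\le2$. So $\|\theta^*\|\le2\sqrt K$, and the rescaled minimizer lies in the unit ball.

*Noise.* A nonnegative $1$-smooth function satisfies $\|\nabla\bar L_i\|^2\le2\bar L_i$. The mean squared gradient at the minimizer is therefore at most

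$$\frac1{16Kn}\sum_kR_k\le\frac{R_0}n\le\sigma^2.$$

*Strong convexity.* Let $Z^2=\sum_{k\ge1}t_k^2\|\Delta_k\|^2$. Since $t_k\ge2$, we have $\|\Delta\|\le Z/2$. By the triangle inequality, the bracket in Eq. 9 is at least $(Z-\|\Delta\|)^2\ge Z^2/4$. After rescaling, the strong convexity parameter is at least $\min_{k\ge1}t_k^2/(16n)\ge\mu$.

Now keep only the last term of Eq. 9. Since $t_K^2a_K^2=R_K$, Lemma 7 shows that the expected rescaled excess loss is at least

$$\frac{R_K\,(q_K(T)-2\delta)}{32Kn}.\tag{10}$$

Letting $\delta\to0$ proves (a). Since $b_0=1$ and $b_k\le t_k^2$, the dimension of this instance is at most $NMK\,R_0/R_K$.

(b) Let $t=1-\zeta$. Take $t_0=\dots=t_{K-1}=t$, $t_K=0$ and $a_k=\sqrt\zeta\,t^k$ for $k\le K$. Use the losses $L_i/4$.

All $r_k$ vanish, so every loss is zero at $\theta^*$ and there is no gradient noise. Also $\|\theta^*\|^2\le\zeta/(1-t^2)\le1$. By the triangle inequality, the bracket in Eq. 9 is at least $\zeta^2\|\Delta\|^2$. Hence $L/4$ is $\zeta^2/(4n)$-strongly convex.

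Let $K_0=\lceil2T/(n-1)\rceil\le1+4T/n$. By Eq. 5, $q_k(T)\ge1/2$ for all $k\ge K_0$. Apply Lemma 7 to these levels, then let $\delta\to0$ and $K\to\infty$:

$$\mathcal E(T)\ge\frac{\zeta^2}{8n}\cdot\frac12\sum_{k\ge K_0}\zeta t^{2k}\ge\frac{\zeta^2}{32n}\,t^{2K_0}.$$

The claim follows from $t^2\ge1/4$ and $t\ge\exp(-2\zeta)$.

(c) Given an instance with $n'$ losses, repeat each loss $\lfloor n/n'\rfloor$ times and add zero losses to reach $n$. This multiplies the average loss and the squared noise by a factor in $[1/2,1]$. Each call to the new instance can be simulated by at most one call to the old one. $\square$

## D THE PROOF OF THEOREM 3

*Proof.* Constants in this proof may depend on $\tau$. Set $m=\lfloor(\tau-k+1)n/(2k)\rfloor$, which is at least $cn$ for large $n$. An SGD phase and $k-1$ SVRG rounds cost at most $(k-1)n+2km\le\tau n$ calls. For large $n$, Eq. 5 with $\gamma=(k-\tau)/2$ gives $q_k(\lfloor\tau n\rfloor)\ge c$.

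**(a), upper bound.** We have $h(0)\le1/2$. Using either Lemma 2(a) or the output $0$, the SGD phase attains $m\,\mathbb Eh\le4+3\rho$. Now apply Eq. 1 with $j=k-1$.

**(a), lower bound.** Let $R_j=\rho^{2^{1-j}}$. Then $R_0=\rho^2\le n\sigma^2$ and $R_j^2=R_{j-1}$.

If $R_k\ge4$, each ratio $R_{j-1}/R_j=R_j$ lies in $[4,n]$ for $1\le j\le k$. Lemma 8(a) with $K=k$ gives $\mathcal E(\tau n)\ge cR_k/n$.

If $R_k<4$, the claimed order is $1/n$. Lemma 8(b) with $\zeta=1/2$ gives this bound.

**(b), upper bound.** Let $\phi(e)=\min\{1,\sqrt{e/n},\,e/(\mu n)\}$. This function is nondecreasing and concave, with $\phi(0)=0$ and $\phi(e)\le e$. Put $z=\mu\exp(-\mu m/4)$. We claim that an SVRG round maps $e$ to at most $C(\phi(e)+z)$, and that the SGD phase obeys the same bound with $e=\sigma^2$.

Suppose first that $\mu m\ge1$.

- If $\phi(e)=1$, output $0$.
- If $\phi(e)=e/(\mu n)$, use Lemma 2(b).
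- Otherwise $\phi(e)=\sqrt{e/n}\ge\mu\ge1/n$, and Lemma 2(a) suffices.

Suppose next that $\mu m<1$. Then $\mu n\le C$ and $z\ge c/n$. Moreover $\sqrt{e/n}\le e+1/n\le Ce/(\mu n)+1/n$. So Lemma 2(a) or the output $0$ suffices.

This proves the claim. For $C\ge1$, concavity gives $\phi(C(e+z))\le C(\phi(e)+z)$. Applying the claim $k$ times therefore gives $C(e_k+z)$.

**(b), lower bound.** Let

$$R_0=n\min\{\sigma^2,n\},\qquad R_j=\frac{R_{j-1}}{\max\{\sqrt{R_{j-1}},\,16n\mu\}}.$$

The case $\sigma=0$ is trivial. Otherwise the ratios lie in $[16n\mu,n]$, where $16n\mu\ge16$, and $R_j^2\le R_{j-1}$. So Lemma 8(a) applies with $K=k$.

We have $\phi(R_0/n)=e_1$ and $R_j/n\ge\phi(R_{j-1}/n)/16$. Concavity gives $R_k/n\ge16^{-k}e_k$, which completes the proof. $\square$

## E THE PROOF OF THEOREM 4

*Proof.* Write $\ell=\log_2\log_2n$.

**Upper bound.** Starting from the snapshot $0$, run $k=\lceil\ell\rceil$ SVRG rounds with $m=\lceil n/k\rceil$. They cost $kn+O(n)$ calls. By Eq. 1 with $Y=n$, they give $n\,\mathbb Eh\le128k$.

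Next run $\lceil\log_2\log_2(128k)\rceil$ rounds with $m=n$. They give $\mathbb Eh\le128/n$ and $\mathbb E\|\theta-\theta^*\|^2\le2$. Finally, Eq. 2 with $s=O(1)$ gives $\mathbb Eh\le1/n$. The total cost is at most $n\ell+O(n\log\ell)$.

**Lower bound.** Take $R_j=n^{2^{-j}}$, $K=\lfloor\ell-2\log_2\ell\rfloor$ and $T=(K-1)(n-1)$. Then $R_K\ge2^{\ell^2}$, and the hypotheses of Lemma 8(a) hold for large $n$.

By Eq. 5, $q_K(T)\ge1/K!$. With $\delta=1/(4K!)$, Eq. 10 bounds the expected excess loss from below by

$$\frac{2^{\ell^2}}{64K\cdot K!\cdot n}>\frac1n$$

for large $n$. Hence $T(1/n)>(K-1)(n-1)=n\ell-O(n\log\ell)$.

Finally, $\delta=n^{-o(1)}$, so $M$ and $N$ are both $n^{1+o(1)}$. The dimension is at most $NMK\,R_0/R_K=n^{3+o(1)}$. $\square$

## F THE PROOF OF THEOREM 5

*Proof.* **Upper bound.** By Lemma 2, using part (a) when $\lambda=\epsilon$ and part (b) otherwise, SGD reaches accuracy $\epsilon$ at cost

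$$O\big(\lambda^{-1}(1+\log(\lambda/\epsilon))+S\big).\tag{11}$$

This is $O(I+S)$ when $n\lambda\ge1$.

We next show that $O(I+n(1+J_1+J_2))$ calls always suffice. This settles the case $S>n$. It also settles the remaining case $S\le n$ with $n\lambda<1$. There $\sigma^2\le n\lambda\epsilon$ and $\rho\le n\lambda$, so $J_1=J_2=0$, while $n\le I$.

Run SGD with $m=n$, or output $0$, to get $n\,\mathbb Eh\le4+3\rho\le(2+\rho)^2$. By Eq. 1, $O(1+J_1)$ SVRG rounds with $m=n$ then give

$$n\,\mathbb Eh\le64(2+n\lambda),\qquad \mathbb E\|\theta-\theta^*\|^2\le2.$$

Apply Eq. 2 with $s=O(1+(n\lambda)^{-1/2})$ to reach $\mathbb Eh\le\lambda$. This costs $O(n+\sqrt{n/\lambda})=O(n+I)$. If $\lambda=\epsilon$, we are done. Otherwise $\lambda=\mu>\epsilon$, and there are two cases.

*Case $n\mu\le10^5$.* Since $\|\theta-\theta^*\|^2\le2h(\theta)/\mu$, each restart of Eq. 2 halves the expected loss at cost $O(n+\sqrt{n/\mu})$. The $O(1+\log(\mu/\epsilon))$ restarts cost $O(I)$ in total.

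*Case $n\mu>10^5$.* By Lemma 2(b), SGD reaches loss $\max\{\sigma^2,\epsilon\}$ at cost $O(I)$. So we can start from loss at most $\min\{\mu,\max\{\sigma^2,\epsilon\}\}$. Each SVRG round with $m=n$ multiplies the bound by $144/(n\mu)\le(2+n\mu)^{-1/2}$. Hence $\lceil2J_2\rceil$ rounds suffice.

**Lower bound.** We treat the four terms separately.

*(i) $T(\epsilon)\gtrsim I$.* Let $n'=\min\{n,\lfloor2^{-12}/\lambda\rfloor\}\ge2$ and $\zeta=32\sqrt{n'\lambda}\le1/2$. Then $\zeta^2/(4n')\ge2\mu$. Lemma 8(b) and (c) give

$$\mathcal E(T)\ge4\lambda\exp\big(-512\,T\sqrt{\lambda/n'}\big).$$

Therefore $T(\epsilon)\ge\frac1{512}\sqrt{n'/\lambda}\,\log(4\lambda/\epsilon)\gtrsim I$.

*(ii) $T(\epsilon)\gtrsim\min\{S,n\}$.* Let $n'=\min\{n,\lfloor S/40000\rfloor\}$, so that $\min\{S,n\}\lesssim n'+1$. If $n'\lambda<1$, then $n'\le I$, and (i) suffices because $I\ge1$.

Otherwise apply Lemma 8(a) with parameters $(n',2\mu,\sigma)$, depth $K=1$, and

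$$R_1=200n'\epsilon,\qquad R_0=200n'\lambda R_1.$$

The ratio $200n'\lambda$ lies between $\max\{4,32n'\mu\}$ and $n'$. We have $R_1^2\le R_0$ because $\epsilon\le\lambda$, and $R_0\le n'\sigma^2$ by the choice of $n'$. For $T\le(n'-1)/2$, Eq. 5 and Lemma 8(c) give $\mathcal E(T)\ge200\epsilon/128>\epsilon$.

*(iii) If $J_1\ge4$, then $T(\epsilon)\gtrsim nJ_1$.* Take $K=\lfloor J_1/2\rfloor\ge2$ and $R_j=\rho^{2^{1-j}}$. Here $\rho\ge2$, so

$$2\log\rho\ge\log(2+\rho)=\exp(J_1)\log(2+n\lambda).$$

Since $\exp(J_1)2^{-K}\ge3^K$, it follows that

$$R_K\ge(2+n\lambda)^{3^K}>64K(2+n\lambda).$$

Each ratio $R_{j-1}/R_j=R_j$ lies in $[R_K,n]$, so Lemma 8(a) applies. It gives $\mathcal E(T)>\lambda\ge\epsilon$ for $T\le K(n-1)/2$.

*(iv) If $J_2\ge8$, then $T(\epsilon)\gtrsim nJ_2$.* Here $\lambda=\mu>\epsilon$. If $n\mu\le1$, then $nJ_2\lesssim I$ and (i) suffices. Otherwise take

$$K=\lfloor J_2/8\rfloor,\qquad R_j=n\min\{\mu,\sigma^2\}\,(16n\mu)^{-j}.$$

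All ratios equal $16n\mu\in[16,n]$. Also $R_j\le16n\mu$, which gives $R_j^2\le R_{j-1}$. For $T\le K(n-1)/2$, Lemma 8(a) yields

$$\mathcal E(T)\ge\frac{\min\{\mu,\sigma^2\}}{64K(16n\mu)^K}>\frac{\min\{\mu,\sigma^2\}}{(2+n\mu)^{8K}}\ge\epsilon.$$

When $S\le n$, parts (i) and (ii) prove the lower bound. When $S>n$, part (ii) gives $T(\epsilon)\gtrsim n$, which also covers the terms with $J_1<4$ or $J_2<8$. Combining the four parts completes the proof. $\square$

## G THE PROOF OF COROLLARY 6

*Proof.* Let $\mu=0$ and $\sigma\le n^{-1/2}$. Lemma 2(a) with $m=\lfloor\tau n\rfloor$ bounds the loss of SGD by $C/n$. Lemma 8(b) with $\zeta=1/2$ gives $\mathcal E(\tau n)\ge c/n$. Both constants depend only on $\tau$.

If $\sigma=0$ and $n\lambda\ge1$, the cost of SGD in Eq. 11 is $O(I)$. This matches the lower bound of Theorem 5. $\square$
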